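# Identifiability gain in linear networks: an exact formula, optimal observation remedies at bounded treewidth, and hardness in general

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Wang and Miao asked for the fewest additional nodes whose measurement makes every coefficient of a linear structural equation model locally identifiable. For acyclic networks with independent errors, they gave a formula for the identifiability gain of a node and built a dynamic program on it. That formula can overcount, so the resulting criterion can accept an unidentifiable design.

**Results:** We study generic local identifiability from the covariances of standardized variables. We prove an exact gain formula that allows feedback loops and correlated errors. Across a cut covered by $k$ nodes, its redundancy term is computed in a space of dimension $O(k^2)$. This gives a randomized algorithm that finds a minimum-cost remedy in time $2^{O(\tau^2)}n^{O(\tau)}$ for networks with $n$ nodes and treewidth $\tau$. If each unobserved node can be assigned an observed sink among its children, with no sink used more than $\rho$ times, greedy selection by gain is an $O(\rho\log n)$-approximation. For general acyclic networks with independent errors, no polynomial-time constant-factor approximation exists unless P = NP.

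**Conclusions:** The remedy problem is solvable in randomized polynomial time at bounded treewidth, including for cyclic and confounded networks. Under standard complexity assumptions, some restriction on the network is necessary.

**Keywords:** Biological network, Structural equation model, Local identifiability, Observation strategy, Treewidth, Hardness of approximation

## Background

Experiments on a biological network usually measure only some of its components. If the network is described by a linear structural equation model (SEM), the choice of measured nodes decides whether the edge coefficients can be recovered. Wang and Miao [1] formulated the corresponding design question, the structural identifiability-based optimal observation remedy (SIOOR) problem. It asks for the smallest extension of a given set of observed nodes under which all coefficients are locally identifiable.

Their main theorem concerns directed acyclic graphs (DAGs) with independent errors. It writes the gain from observing a node as $N_w-N_r$, a count of new equations from Wright's path rule [2] minus a count of redundant ones. A polynomial-time dynamic program then accumulates gains until they reach the number of coefficients. Feedback loops and bidirected edges are excluded. Moreover, the redundancy rules miss some algebraic dependencies, as a seven-node example below shows.

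Most other work on identifiability of SEMs takes the observed set as given. Examples are the half-trek criterion [3], criteria for one latent source [4] and for latent factors [5, 6], and conditions for partially observed DAGs [7]. Selection problems have been studied in other settings: transfer functions of excited dynamical networks [8], interventions that identify a nonparametric causal effect [9], and prediction error in Gaussian fields of bounded treewidth [10]. We know of no work after [1] that gives an optimality guarantee or a hardness result for SIOOR.

This study replaces the gain theorem of [1] with a formula that is exact for every linear SEM, including those with cycles and correlated errors (Theorem 1). From it we derive a randomized algorithm for SIOOR that is optimal and runs in polynomial time at bounded treewidth (Theorem 3). When unobserved nodes have observed sinks as children, we show that gains obey an approximate law of diminishing returns (Theorem 2). We also show that the unrestricted problem is hard even to approximate, already for the model class of [1] (Theorem 4).

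Several tools come from earlier work. Testing identifiability by a Jacobian rank is standard [4], and the rank bound in Lemma 3 is a form of trek separation [11]. Pruning by exterior products goes back to Lovász [12], and rank-based pruning on tree decompositions is developed in [13, 14]. Theorem 2 bounds a submodularity ratio in the sense of Das and Kempe [15]. Its proof borrows the device of differentiating a moving kernel from local differential geometry [16], and the greedy analysis follows Wolsey [17]. Our logarithmic lower bound starts from hitting set, as in [9], with a gadget suggested by the out-neighbor condition of [8]. The final rounding step in our Label Cover reduction is standard [18].

The Methods section states the gain theorems and the algorithm. Results and Discussion compares them with [1] and states the lower bounds. All proofs are in Additional file 1, which is included below.

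## Methods

### Problem formulation

A network $G$ has a set $V$ of $n$ nodes, directed edges and bidirected edges. Directed cycles are allowed, but self-loops are not. The model is

$$Y=CY+\varepsilon,\qquad \operatorname{Cov}(\varepsilon)=\Omega,\qquad \Sigma=\operatorname{Cov}(Y)=(I-C)^{-1}\Omega(I-C)^{-T}.$$

Here $I-C$ is invertible and $\Omega$ is positive definite. The entry $c_{ij}$ vanishes unless $j\to i$, and an off-diagonal entry $\Omega_{ij}$ vanishes unless $i\leftrightarrow j$. Let $N_u\ge1$ be the number of edges of both kinds. The vector $\theta$ of free entries of $C$ and $\Omega$ has length $N_u+n$.

The scale of an unobserved variable cannot be recovered. As in Wright's method, we therefore use the *standardized model* $\mathcal M$, in which $\Sigma_{vv}=1$ for all $v$. For a DAG with independent errors, the edge coefficients are coordinates on $\mathcal M$. In that case $\Sigma_{ij}$ is the sum, over collider-free paths between $i$ and $j$, of the products of their coefficients. These are the identifiability equations of [1].

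**Definition 1** (*identifying strategy*). An observation strategy is a set $O\subseteq V$. It is identifying if almost every point of $\mathcal M$ has a neighborhood in $\mathcal M$ on which $\theta\mapsto\Sigma_{OO}$ is injective.

To count independent equations, we work over the field $\mathbb F=\mathbb Q(\theta)$ and regard each differential $d\Sigma_{ij}$ as a vector in $\mathbb F^{N_u+n}$. Put

$$J(O)=\operatorname{span}\{d\Sigma_{ij}:i,j\in O\},\qquad D=\operatorname{span}\{d\Sigma_{vv}:v\in V\},\qquad R(O)=(J(O)+D)/D.$$

We write $O+v$ for $O\cup\{v\}$.

**Definition 2** (*rank and identifiability gain*). The rank of $O$ is $f(O)=\dim R(O)$. The gain of a node $v\notin O$ is $g(v,O)=f(O+v)-f(O)$.

The first two lemmas are standard.

**Lemma 1.** *The maximal rank of the map $\theta\mapsto\Sigma_{OO}$ on $\mathcal M$ is $f(O)$. The strategy $O$ is identifying if and only if $f(O)=N_u$.*

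Call a rational point $\theta^*$ *good* if $I-C$ is invertible there, every submatrix of $\Sigma$ keeps its rank over $\mathbb F$, and every space $J(O)+J(O')+D$ keeps its dimension when its generators are evaluated at $\theta^*$.

**Lemma 2.** *A point with independent uniform coordinates in $\{1,\dots,18n^38^n\}$ is good with probability at least $1-2^{-n}$. Given a good point, any value of $f$ or $g$ can be computed in polynomial time.*

Given an initial strategy $O^{(0)}$ and nonnegative rational node costs, SIOOR is the problem

$$\min\ \operatorname{cost}(O\setminus O^{(0)})\quad\text{subject to}\quad O\supseteq O^{(0)},\ \ f(O)=N_u. \tag{1}$$

Unit costs give the problem of [1]. With cycles or correlated errors, even $V$ may fail to be identifying, so we also consider the constraint $f(O)\ge r$ for any target $r$.

### Identifiability gain and witness nodes

If a network is divided into two parts, every pair of observed nodes on opposite sides contributes an equation. The two sides thus appear to interact through quadratically many equations. We show that a few nodes on each side account for all of them.

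**Definition 3** (*cut and witness sets*). A partition $V=U\cup\bar U$ is a $k$-cut if some set of at most $k$ nodes meets every edge, directed or bidirected, between $U$ and $\bar U$. A witness set for $X\subseteq U$ is a set $A\subseteq X$ such that $\Sigma_{A\bar U}$ and $\Sigma_{X\bar U}$ have the same row space over $\mathbb F$. A witness set for $Z\subseteq\bar U$ is a set $B\subseteq Z$ such that $\Sigma_{UB}$ and $\Sigma_{UZ}$ have the same column space.

**Definition 4** (*interface*). For $A\subseteq U$ and $B\subseteq\bar U$, the interface is $W(A,B)=R(U\cup B)\cap R(A\cup\bar U)$.

**Lemma 3.** *For a $k$-cut, $\operatorname{rank}\Sigma_{U\bar U}\le 2k$, so witness sets of size at most $2k$ exist. If $A$ and $B$ are any witness sets for $X$ and $Z$, then*

$$R(X\cup Z)=R(X\cup B)+R(A\cup Z).$$

**Lemma 4.** *For a $k$-cut, $\dim W(A,B)\le 2(k+|A|)^2+2(k+|B|)^2$.*

**Theorem 1.** *Let $G$ be any network, possibly with cycles and bidirected edges, and let $(U,\bar U)$ be a $k$-cut. Let $O=X\cup Z$ with $X\subseteq U$ and $Z\subseteq\bar U$, and choose witness sets $A\subseteq X$ and $B\subseteq Z$ of size at most $2k$. Put $O_1=X\cup B$ and $O_2=A\cup Z$. Then*

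$$f(O)=f(O_1)+f(O_2)-\dim\big(R(O_1)\cap R(O_2)\big), \tag{2}$$

*and the intersection lies in $W(A,B)$, which has dimension at most $36k^2$. For every $v\in U\setminus X$,*

$$g(v,O)=N_w-N_r,$$

*where*

$$N_w=g(v,O_1)+g(v,O_2),$$

$$N_r=\dim\big(R(O_1+v)\cap R(O_2+v)\big)-\dim\big(R(O_1)\cap R(O_2)\big).$$

*Both intersections lie in $W(A+v,B)$, and $0\le N_r\le4(3k+1)^2$.*

The terms $N_w$ and $N_r$ play the same roles as in [1], but are defined by ranks. For optimization, the essential point is that the interface depends on the strategy only through its witnesses, and that its dimension is bounded independently of $n$.

Our second result compares the joint gain of several nodes with their individual gains. A *sink* is a node without children.

**Definition 5** (*reporters*). An instance $(G,O^{(0)})$ has reporters of load $\rho$ if each $v\notin O^{(0)}$ can be assigned a child $s(v)\in O^{(0)}$ that is a sink, with no sink assigned more than $\rho$ times. Reporters may have any other parents and any bidirected edges.

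**Theorem 2.** *Suppose that $(G,O^{(0)})$ has reporters of load $\rho$. Then for all $O\supseteq O^{(0)}$ and $T\subseteq V\setminus O$,*

$$f(O\cup T)-f(O)\le(1+\rho)\sum_{v\in T}g(v,O). \tag{3}$$

*For positive costs, repeatedly adding a node of largest gain per unit cost reaches rank $f(V)$. Its added cost is at most $(1+\rho)(1+\ln N_u)$ times the least added cost that reaches this rank.*

The factor in (3) is optimal up to a factor of two. In the complete DAG on $\rho+1$ nodes with only the sink observed, each of the other $\rho$ nodes has gain 1, and their joint gain is $\rho(\rho+1)/2$.

### Dynamic programming strategy

The *skeleton* of $G$ is the undirected graph obtained by ignoring the type and direction of each edge. A *tree decomposition* is a tree of node sets, called bags. Every skeleton edge must lie in a bag, and the bags containing any given node must form a nonempty subtree. The *treewidth* of $G$ is the least possible size of the largest bag, minus one. Parents of a common child need not share a bag, so in-degrees may be arbitrarily large at fixed treewidth.

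A stage of our dynamic program is a set $U\subseteq V$, and its states are partial strategies $X\subseteq U$. A state may be discarded if, for every completion outside $U$, some retained state does at least as well.

**Definition 6** (*representative family*). Let $\mathcal X$ be a family of subsets of $U$. A subfamily $\mathcal X'$ represents $\mathcal X$ if, for every $X\in\mathcal X$ and $Z\subseteq\bar U$, some $X'\in\mathcal X'$ satisfies

$$\operatorname{cost}(X')\le\operatorname{cost}(X)\quad\text{and}\quad f(X'\cup Z)\ge f(X\cup Z).$$

**Lemma 5.** *Let $(U,\bar U)$ be a $k$-cut, and let a good point be given. Every family $\mathcal X$ of subsets of $U$ has a representative subfamily $\operatorname{Reduce}(\mathcal X)$ of size at most $(n+1)^{4k}(N_u+1)2^{36k^2}$. It can be computed in time polynomial in this bound and the input size.*

We allow some nodes to be declared unmeasurable. A strategy is *admissible* if it contains $O^{(0)}$ and no unmeasurable node. For a single node $v$, let $\mathcal X_{\{v\}}$ consist of the permitted choices among $\emptyset$ and $\{v\}$. Disjoint stages are merged along a tree decomposition by

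$$\mathcal X_{U_1\cup U_2}=\operatorname{Reduce}\{X_1\cup X_2:\ X_1\in\mathcal X_{U_1},\ X_2\in\mathcal X_{U_2}\}. \tag{4}$$

**Theorem 3.** *Let $G$ have treewidth $\tau\ge1$, with cycles and bidirected edges allowed. There is a randomized algorithm that, with probability at least $1-2^{-n}$, returns for every $r\le N_u$ a cheapest admissible strategy with $f(O)\ge r$, or correctly reports that none exists. Its running time is $2^{O(\tau^2)}n^{O(\tau)}$ times a polynomial in the bit length of the costs. The case $r=N_u$ solves (1).*

## Results and Discussion

### Comparison with the earlier gain formula

Consider two unobserved sources, each with an edge to each of five sinks, so that $N_u=10$. Observe the sinks one at a time. No collider-free path between two sinks passes through an observed node, so the rules in [1, Lemmas 4 and 5] declare no equation redundant. The gains given by [1, Theorem 1] are therefore $0,1,2,3,4$. They sum to $N_u$, and the stopping criterion accepts the five sinks.

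However, the equations are $\Sigma_{ij}=a_ia_j+b_ib_j$, where $a$ and $b$ are the coefficient vectors of the two sources. They are unchanged under

$$(a,b)\mapsto(a\cos t+b\sin t,\ -a\sin t+b\cos t).$$

Hence the true rank is at most 9, and the strategy is not identifying. Definition 2 and Theorem 1 account for every dependency of this kind.

### Limits for general networks

The failure in this example cannot be repaired by a better polynomial-time selection rule, unless P = NP.

**Theorem 4.** *Consider (1) with unit costs on DAGs with independent errors.*

1. *For some constant $c>0$, approximation within $c\ln n$ is NP-hard, even on instances with reporters of load 1.*
2. *Suppose that $O^{(0)}=\emptyset$ and that every directed path has at most three edges. Approximation within any constant factor is NP-hard. For every fixed $\epsilon>0$, no polynomial-time algorithm achieves the factor $2^{(\log n)^{1-\epsilon}}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$.*

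The reductions also exclude randomized algorithms, under the randomized versions of these assumptions. Part 1 shows that the greedy guarantee of Theorem 2 has the best possible order for fixed $\rho$. Part 2 shows that, under its complexity assumption, no polylogarithmic guarantee extends to all DAGs.

## Conclusions

The identifiability gain has an exact decomposition across any cut of a linear SEM, with a redundancy term bounded by the size of the cut. This gives optimal observation remedies in randomized polynomial time at bounded treewidth, including for the feedback loops and bidirected edges excluded in [1].

The results concern generic local identifiability from covariances. They do not address global uniqueness or the information in higher moments. The method needs linear algebra at a random point, so it is not purely graphical. We have not implemented it, and its worst-case bounds are large. It remains open whether the randomness can be removed and whether the exponent of $n$ can be made independent of the treewidth.

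## Additional file 1: Theoretical justifications

For $\delta\in\mathbb F^{N_u+n}$, write $\delta\Sigma=\sum_a\delta_a\,\partial\Sigma/\partial\theta_a$, and use the same notation for other functions of $\theta$. Some identities below are derived from the random vector $Y$. They hold for real parameters near $(C,\Omega)=(0,I)$, and therefore hold over $\mathbb F$.

### Proof of Lemma 1

Rescaling by a positive diagonal matrix $H$ sends $(C,\Omega,\Sigma)$ to $(HCH^{-1},H\Omega H,H\Sigma H)$. Hence $\theta\mapsto\operatorname{diag}\Sigma$ is a submersion, $\dim D=n$, and $\mathcal M$ is a manifold of dimension $N_u$. Standardization identifies the parameter domain with $\mathcal M\times\mathbb R_{>0}^n$.

The pair $(\Sigma_{OO},\operatorname{diag}\Sigma)$ is smoothly equivalent to the correlations on $O$ together with $\operatorname{diag}\Sigma$. The correlations depend only on the factor $\mathcal M$. So the rank of $\theta\mapsto(\Sigma_{OO},\operatorname{diag}\Sigma)$ is $n$ plus the rank of $\Sigma_{OO}$ on $\mathcal M$ at the standardized point.

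The former rank is at most $n+f(O)$, with equality outside a proper algebraic subset. The latter is thus at most $f(O)$, with equality on an open subset of $\mathcal M$ of full measure. By the constant rank theorem, the map is locally injective there exactly when $f(O)=N_u$. ∎

We will also use the two kernels

$$K(O)=\{\delta:\ \delta\Sigma_{OO}=0,\ \ \delta\Sigma_{vv}=0\text{ for }v\notin O\},$$

$$K'(O)=\{\delta:\ \delta\Sigma_{OO}=0,\ \ \delta\Omega_{vv}=0\text{ for }v\notin O\}.$$

The first is the annihilator of $J(O)+D$. The infinitesimal rescaling of a node $v\notin O$ preserves $\Sigma_{OO}$. Among the diagonal entries of $\Sigma$ and $\Omega$, it changes exactly $\Sigma_{vv}$ and $\Omega_{vv}$. Both kernels are therefore complements, in $\{\delta:\delta\Sigma_{OO}=0\}$, of the span of these rescalings. Hence

$$\dim K(O)=\dim K'(O)=N_u-f(O). \tag{5}$$

### Proof of Lemma 2

Let $\Delta=\det(I-C)$. The entries of $\Delta^3\Sigma$ and $\Delta^3d\Sigma$ are polynomials of degree at most $3n$, and $N_u+n\le2n^2$. Each required rank is thus certified by one nonzero minor of degree at most $6n^3$. Including $\Delta$, there are at most $3\cdot4^n$ polynomials that must not vanish.

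A nonzero polynomial of degree $e$ vanishes at a uniform point with coordinates in $\{1,\dots,M\}$ with probability at most $e/M$ [19]. The union bound gives failure probability at most $2^{-n}$. The coordinates have $O(n)$ bits, so exact linear algebra at the chosen point takes polynomial time. ∎

### Proof of Lemma 3

Let $S$ meet all crossing edges, with $|S|\le k$, and put $U_0=U\setminus S$ and $\bar U_0=\bar U\setminus S$. No edge joins $U_0$ to $\bar U_0$. Solving the structural equations on these two sets gives $Y=PY_S+\eta$ for a matrix $P$, where

$$\eta_S=0,\qquad \eta_{U_0}=(I-C_{U_0U_0})^{-1}\varepsilon_{U_0},\qquad \eta_{\bar U_0}=(I-C_{\bar U_0\bar U_0})^{-1}\varepsilon_{\bar U_0}.$$

Since $\operatorname{Cov}(\eta_U,\eta_{\bar U})=0$,

$$\Sigma_{U\bar U}=P_U\Sigma_{S\bar U}+\operatorname{Cov}(\eta_U,Y_S)P_{\bar U}^T.$$

Each summand has rank at most $k$, which proves the rank bound.

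By the definition of witness sets, there are matrices $\Phi,\Psi$ over $\mathbb F$ with $\Sigma_{X\bar U}=\Phi\Sigma_{A\bar U}$ and $\Sigma_{UZ}=\Sigma_{UB}\Psi$. Thus

$$\Sigma_{XB}=\Phi\Sigma_{AB},\qquad\Sigma_{AZ}=\Sigma_{AB}\Psi,\qquad\Sigma_{XZ}=\Phi\Sigma_{AB}\Psi.$$

Differentiating all three identities and eliminating $d\Phi$ and $d\Psi$ gives

$$d\Sigma_{XZ}=(d\Sigma_{XB})\Psi+\Phi\,d\Sigma_{AZ}-\Phi(d\Sigma_{AB})\Psi.$$

So every entry of $d\Sigma_{XZ}$ lies in $J(X\cup B)+J(A\cup Z)$. The entries of $d\Sigma_{XX}$ and $d\Sigma_{ZZ}$ lie there by definition. This proves one inclusion, and the other follows from $A\subseteq X$ and $B\subseteq Z$. ∎

### Proof of Lemma 4

Keep $S$, $U_0$ and $\bar U_0$ as above. Let $E_1$ be spanned by the differentials of the parameters with an index in $U_0$. Define $E_2$ likewise for $\bar U_0$. No parameter has an index in both sets, so $E_1\cap E_2=0$.

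Eliminate the variables in $H=\bar U_0\setminus B$. The remaining set $Q=U_0\cup S\cup B$ satisfies $Y_Q=C'Y_Q+\varepsilon'$, with

$$C'=C_{QQ}+C_{QH}(I-C_{HH})^{-1}C_{HQ},\qquad \varepsilon'=\varepsilon_Q+C_{QH}(I-C_{HH})^{-1}\varepsilon_H.$$

Let $\Omega'=\operatorname{Cov}(\varepsilon')$. No edge joins $U_0$ to $H$, so every entry of $C'$ or $\Omega'$ with an index in $U_0$ equals the corresponding entry of $C$ or $\Omega$. There are at most $2(k+|B|)^2$ other entries. Let $F_1$ be the span of their differentials.

The matrix $\Sigma_{QQ}$ is a rational function of $(C',\Omega')$, and $U\cup B\subseteq Q$. The chain rule gives $J(U\cup B)\subseteq E_1+F_1$. By symmetry, $J(A\cup\bar U)\subseteq E_2+F_2$ for a space $F_2$ of dimension at most $2(k+|A|)^2$. Since $E_1\cap E_2=0$,

$$\dim\big(J(U\cup B)\cap J(A\cup\bar U)\big)\le\dim F_1+\dim F_2.$$

It remains to pass to the quotient by $D$. An element of $W(A,B)$ has representatives $j_1\in J(U\cup B)$ and $j_2\in J(A\cup\bar U)$ with $j_1-j_2\in D$. Write $j_1-j_2=d_1+d_2$, where $d_1$ is a combination of the $d\Sigma_{vv}$ with $v\in U$, and $d_2$ of those with $v\in\bar U$. Then $j_1-d_1=j_2+d_2$ represents the same element and lies in the intersection above. ∎

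### Proof of Theorem 1

Equation (2) follows from Lemma 3 and the formula for the dimension of a sum. Since $O_1\subseteq U\cup B$ and $O_2\subseteq A\cup\bar U$, the intersection lies in $W(A,B)$. Lemma 4 bounds the dimension of this space by $36k^2$.

The set $A+v$ is a witness set for $X+v$, so Lemma 3 also gives

$$f(O+v)=f(O_1+v)+f(O_2+v)-\dim\big(R(O_1+v)\cap R(O_2+v)\big).$$

Subtracting (2) yields $g(v,O)=N_w-N_r$. Finally,

$$R(O_1)\cap R(O_2)\subseteq R(O_1+v)\cap R(O_2+v)\subseteq W(A+v,B).$$

By Lemma 4, the last space has dimension at most $2(3k+1)^2+2(3k)^2$. ∎

### Proof of Theorem 2

Put $\gamma=\sum_{v\in T}g(v,O)$, and define the $\mathbb F$-linear map $\varphi(\delta)=\delta\Sigma_{OT}$ on $K(O)$. Column $v$ of this map has kernel $K(O+v)$, and so has rank $g(v,O)$ by (5). Thus $\operatorname{rank}\varphi\le\gamma$, and $K_*=\ker\varphi$ has codimension at most $\gamma$ in $K(O)$.

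Partition $T$ into sets $T_1,\dots,T_\rho$, on each of which the assignment $s$ is injective. Fix $a$, and define

$$\partial=\sum_{v\in T_a}\frac{\partial}{\partial c_{s(v)v}},\qquad N=\sum_{v\in T_a}e_{s(v)}e_v^T,$$

where the $e_v$ are unit vectors. Since $s(v)$ is a sink, $(I-C)^{-1}e_{s(v)}=e_{s(v)}$. It follows that $\partial\Sigma=N\Sigma+\Sigma N^T$.

Let $\delta'$ denote the result of applying $\partial$ to each coordinate of $\delta$. Partial derivatives commute and $N$ is constant, so

$$\partial(\delta\Sigma)=\delta'\Sigma+N(\delta\Sigma)+(\delta\Sigma)N^T. \tag{6}$$

Now let $\delta\in K_*$. The left side of (6) vanishes on $O\times O$, on $O\times T$ and on the diagonal, because those entries of $\delta\Sigma$ are identically zero.

On $O\times O$, the last two terms of (6) involve only entries of $\delta\Sigma_{OT}$, which are zero. At a diagonal position $(u,u)$ with $u\notin O$, they vanish because row $u$ of $N$ is zero. Hence $\delta'\in K(O)$.

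On $O\times T$, the last term of (6) vanishes, again because the rows of $N$ outside $O$ are zero. Therefore

$$(N\,\delta\Sigma)_{OT}=-\varphi(\delta').$$

The left side is $\delta\Sigma_{T_aT}$ with its rows relabeled by $s$ and padded with zero rows. The right side lies in the image of $\varphi$. So the linear map $\delta\mapsto\delta\Sigma_{T_aT}$ has rank at most $\gamma$ on $K_*$.

The common kernel of these $\rho$ maps on $K_*$ is $K(O\cup T)$. Its codimension in $K(O)$ is at most $\gamma+\rho\gamma$, which proves (3).

For the greedy rule, let $O^*\supseteq O^{(0)}$ reach rank $f(V)$ at least added cost OPT. Let $h=f(V)-f(O)>0$ be the current deficit. Applying (3) to $T=O^*\setminus O$ shows that some node has gain per unit cost at least $h/((1+\rho)\mathrm{OPT})$. A greedy step of gain $g$ therefore costs at most $(1+\rho)\mathrm{OPT}\cdot g/h$. Since

$$\frac gh\le\frac1h+\frac1{h-1}+\dots+\frac1{h-g+1},$$

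these fractions sum to at most $1+\ln N_u$ over all steps. ∎

### Proof of Lemma 5

Evaluate all generators at the good point. This preserves witness sets and the dimensions of all spaces $R(O)$ and $R(O)+R(O')$. It therefore also preserves the dimensions of the intersections $R(O)\cap R(O')$. Hence (2) and the bound $\dim W(A,B)\le36k^2$ hold for the evaluated spaces, which we use from now on.

*Construction.* For each $X\in\mathcal X$, fix a witness set $A(X)$ of size at most $2k$. For each $B\subseteq\bar U$ with $|B|\le2k$, do the following.

1. Compute $L_X=R(X\cup B)\cap W(A(X),B)$ for every $X\in\mathcal X$.
2. Group the sets $X$ by the triple $\big(A(X),\,f(X\cup B),\,\dim L_X\big)$.
3. In a group with $A(X)=A$ and $\dim L_X=\ell$, let $\omega_X\in\bigwedge^\ell W(A,B)$ be the exterior product of a basis of $L_X$. An empty product is 1.
4. Scan each group in order of nondecreasing cost. Keep $X$ if $\omega_X$ is outside the span of the vectors already kept in that group.

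Let $\operatorname{Reduce}(\mathcal X)$ consist of all sets kept for some $B$. A group contributes at most $\binom{\dim W(A,B)}{\ell}$ sets. Summing over $A$, $B$, the value of $f$ and $\ell$ gives the size bound. The coordinates of $\omega_X$ are minors of rational matrices of polynomial bit length, so the time bound follows from Gaussian elimination.

*Correctness.* Take $X\in\mathcal X$ and $Z\subseteq\bar U$. Let $A=A(X)$, let $B$ be a witness set for $Z$ of size at most $2k$, and put $M=R(A\cup Z)\cap W(A,B)$. For every $X'$ in the group of $X$ for this $B$, equation (2) reads

$$f(X'\cup Z)=f(X\cup B)+f(A\cup Z)-\dim(L_{X'}\cap M). \tag{7}$$

Choose a complement $M_0$ of $L_X\cap M$ in $M$, and let $\mu$ be the exterior product of a basis of $M_0$. Since $L_X\cap M_0=0$, we have $\omega_X\wedge\mu\ne0$.

By step 4, $\omega_X$ is a linear combination of vectors $\omega_{X'}$ of kept sets that cost no more than $X$. For one of these, $\omega_{X'}\wedge\mu\neq0$, which means that $L_{X'}\cap M_0=0$. Hence

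$$\dim(L_{X'}\cap M)\le\dim M-\dim M_0=\dim(L_X\cap M).$$

By (7), $f(X'\cup Z)\ge f(X\cup Z)$. ∎

### Proof of Theorem 3

Draw one point as in Lemma 2 and suppose it is good. If it is not, we abort whenever $I-C$ is singular or one of the stated size bounds is exceeded.

A tree decomposition of width $\tau$ with at most $n$ bags can be found in time $n^{O(\tau)}$ [20]. Root it and assign each node to the highest bag containing it. Let $U_t$ be the set of nodes assigned to bag $t$ or to a bag below it. Then $U_t$ is a disjoint union of *pieces*: the sets $U_{t'}$ for the children $t'$ of $t$, and the single nodes assigned to $t$. Merge the nonempty pieces one at a time by (4). This takes $O(n)$ merges in total.

Every union $U$ of pieces at $t$ defines a $(\tau+1)$-cut. To see this, let an edge join $a\in U$ to $b\notin U$. If $a$ is assigned to $t$, then $a$ lies in bag $t$. Otherwise $a\in U_{t'}\subseteq U$ for a child $t'$, and some bag at or below $t'$ contains both $a$ and $b$. Since $b\notin U_{t'}$, the node $b$ also occurs above $t'$, and so lies in bag $t$. Thus bag $t$ meets every crossing edge. Lemma 5 applies at every merge with $k=\tau+1$, which gives the running time.

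We show by induction that $\mathcal X_U$ represents the family of all permitted choices on $U$. Consider a permitted $X_1\cup X_2\subseteq U_1\cup U_2$ and an outside set $Z$. First replace $X_1$ by some $X_1'\in\mathcal X_{U_1}$, using $X_2\cup Z$ as the outside set. Then replace $X_2$ by some $X_2'\in\mathcal X_{U_2}$, using $X_1'\cup Z$. Finally replace $X_1'\cup X_2'$ by a member of the reduced family. No replacement raises the cost or lowers the rank.

At the root, $U=V$ and $Z=\emptyset$. So $\mathcal X_V$ contains a cheapest admissible strategy of rank at least $r$ whenever one exists. ∎

### Proof of Theorem 4, part 1

Hitting set asks for a smallest set that meets each of the given nonempty sets $S_e$. It is equivalent to set cover. For some $c'>0$, it is NP-hard to approximate within $c'$ times the logarithm of the instance size [21].

Given an instance, build a DAG as follows.

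- For each element $v$, create a node $v$ and three private sinks that are children of $v$.
- For each $S_e=\{v_1,\dots,v_t\}$, create sinks $y_{e,1},\dots,y_{e,t-1}$, with edges from $v_i$ and $v_{i+1}$ to $y_{e,i}$.
- For each $e$, create a source $z_e$. Give it an edge to every element of $S_e$ and to every sink other than $y_{e,1},\dots,y_{e,t-1}$.

Let $O^{(0)}$ consist of all nodes except the element nodes. The private sinks are reporters of load 1. We claim that $O=O^{(0)}\cup T$ is identifying exactly when the set $T$ of elements meets every $S_e$. The network has polynomial size, so the claim proves part 1.

Write $z$, $u$ and $y$ for the vectors of variables at the nodes $z_e$, the elements and the sinks. Then

$$u=\Gamma z+\eta,\qquad y=\Lambda u+\Pi z+\xi.$$

The matrix $\Sigma_{OO}$ is rationally equivalent to three pieces of data: $\operatorname{Cov}(z)$, the regression matrices $\Gamma_T$ and $\Lambda\Gamma+\Pi$, and the residual covariance of $(u_T,y)$ after regression on $z$. The last depends only on $\Lambda$ and the error variances.

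Let $\delta\in K'(O)$. Then $\delta\Omega_{vv}=0$ for every element $v$. For $v\notin T$ this holds by definition, and for $v\in T$ it holds because $\Omega_{vv}$ is the residual variance.

The private sinks $a,b,c$ of $v$ have residual covariances $\Lambda_{av}\Lambda_{bv}\Omega_{vv}$, $\Lambda_{av}\Lambda_{cv}\Omega_{vv}$ and $\Lambda_{bv}\Lambda_{cv}\Omega_{vv}$. Taking logarithmic derivatives gives $\delta\Lambda_{av}=\delta\Lambda_{bv}=\delta\Lambda_{cv}=0$. Any other child $j$ of $v$ has residual covariance $\Lambda_{jv}\Lambda_{av}\Omega_{vv}$ with $a$. Hence $\delta\Lambda=0$, and then $\delta$ vanishes on all error variances as well.

Consequently, $K'(O)$ is the space of pairs $(\delta\Gamma,\delta\Pi)$, supported on the edges, that satisfy

$$\delta\Gamma_T=0,\qquad \Lambda\,\delta\Gamma+\delta\Pi=0.$$

These conditions separate by columns. Let $x$ be column $e$ of $\delta\Gamma$, which is supported on $S_e$. Column $e$ of $\delta\Pi$ is free except in the rows $y_{e,i}$, where it is zero. So the second condition determines that column and imposes on $x$ exactly the equations

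$$\Lambda_{y_{e,i},v_i}\,x_{v_i}+\Lambda_{y_{e,i},v_{i+1}}\,x_{v_{i+1}}=0\qquad(1\le i<t).$$

Their solutions form a line, spanned by a vector that is nonzero at every element of $S_e$. The condition $x_T=0$ removes this line exactly when $T$ meets $S_e$. The claim follows from (5). ∎

### Proof of Theorem 4, part 2

*The source problem.* A Label Cover instance consists of a bipartite graph with sides $P$ and $Q$, a label set $[L]$, and a map $\pi_e:[L]\to[L]$ for each edge $e=(x,y)$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell_x)=\ell_y$. The value, val, is the largest fraction of edges satisfied by one labeling. Random labels on $Q$ show that $\mathrm{val}\ge1/L$.

We use the following consequence of the PCP theorem and parallel repetition [22, 23]. There is a constant $c_0>0$ such that, for every $t\ge1$, a 3SAT formula of size $n_0$ can be mapped in time $n_0^{O(t)}$ to an instance on a simple biregular graph with $L=7^t$. Its value is 1 if the formula is satisfiable, and at most $2^{-c_0t}$ otherwise.

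We may assume that the graph is regular, with $\nu$ vertices on each side. To arrange this, take $|Q|$ copies of $P$ and $|P|$ copies of $Q$, and place the instance between every copy of $P$ and every copy of $Q$. By averaging, the value is unchanged.

*Blocks and ports.* Put $d=8\lceil\log_2L\rceil+32$ and $\kappa=2^d$. Then $\kappa^{1/4}\ge256L^2$, and $\kappa$ is polynomial in $L$. Choose words $w_1,\dots,w_L\in\{0,1\}^d$ with pairwise Hamming distances in $[d/4,3d/4]$. Greedy search succeeds, since by Hoeffding's inequality each chosen word excludes a fraction at most $2\exp(-d/8)<1/L$ of all words.

Write $\bar w$ for the complement of a word $w$. For $z\in\{0,1\}^{[d]\times\{0,1\}}$, let $z[w]=(z_{h,w(h)})_{h\in[d]}$.

A *port* is a triple $(x,i,\alpha)$ with $x\in P\cup Q$, $i\in[L]$ and $\alpha\in\{0,1\}^d$. Its *type* is $(x,i)$. A *block* of the edge $e=(x,y)$ is a pair $(e,z)$, so each edge has $\kappa^2$ blocks. This block is *incident* with the $2L$ ports

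$$(x,i,z[w_{\pi_e(i)}])\quad(i\in[L]),\qquad (y,j,z[\bar w_j])\quad(j\in[L]).$$

Call the types $(x,i)$ and $(y,\pi_e(i))$ *matched*. Two properties follow.

**(I)** Two ports of matched types have exactly one common incident block. Indeed, $x$ and $y$ determine $e$, and $z\mapsto(z[w],z[\bar w])$ is a bijection.

**(II)** For any other two types at the ends of $e$, possibly equal, at most $\kappa^{7/4}$ pairs of ports of those types share a block of $e$. Indeed, the two associated words $w,w'$ agree in at least $d/4$ positions, so $(z[w],z[w'])$ takes at most $2^{7d/4}$ values.

*The network.* Let $m$ be the total number of blocks and ports. Put $q=6m^2$ and $s=q^2$, and split $\mathbb Z_q^2$ into equal halves $\mathcal I_1$ and $\mathcal I_2$. For each block or port $a$, create a *bundle* of $s$ nodes $(a,r)$, with $r=(r_1,r_2)\in\mathbb Z_q^2$. Also create $3q$ *collectors* $[a,h,j]$, with $h\in\{1,2,3\}$ and $j\in\mathbb Z_q$. There are three kinds of edges.

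- Dense edges: $(b,r)\to(b,r')$ for each block $b$, each $r\in\mathcal I_1$ and each $r'\in\mathcal I_2$.
- Link edges: $(b,r)\to(p,r)$ for each block $b$, each incident port $p$ and each $r$.
- Collector edges: from each $(a,r)$ to $[a,1,r_1]$, $[a,2,r_2]$ and $[a,3,r_1+r_2]$.

This DAG has $n=ms+3mq\le2ms$ nodes, which is polynomial in the size of the instance. Every directed path has at most three edges. We work on $\mathcal M$, with the edge coefficients as coordinates.

*Completeness: if $\mathrm{val}=1$, some identifying strategy has at most $3\nu\kappa s$ nodes.*

Take a labeling $\ell$ that satisfies all edges. Observe all collectors, and the bundles of all ports of the types $(x,\ell_x)$ for $x\in P\cup Q$. This uses $2\nu\kappa s+3mq\le3\nu\kappa s$ nodes.

Consider a point of $\mathcal M$ at which the dense coefficients are zero and all other coefficients are small and nonzero. Let $\delta$ be a tangent vector there that annihilates all observed covariances. By Lemma 1, it suffices to show that $\delta=0$.

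Each block $b$ is incident with two observed ports $p,p'$ of matched types. By (I), these ports share no other block. Different block bundles are independent. So for $r\in\mathcal I_1$ and $r'\in\mathcal I_2$, the covariance of $(p,r)$ and $(p',r')$ is the product of two link coefficients and the coefficient of $(b,r)\to(b,r')$. At the chosen point, this forces $\delta$ to vanish on that dense coefficient.

Thus $\delta$ is tangent to the submodel without dense edges. In that submodel, bundle nodes with different indices $r$ are independent. Any two of $r_1$, $r_2$ and $r_1+r_2$ determine $r$. Hence the covariance of any two collector children of $(a,r)$ is the product of their two coefficients from $(a,r)$. The three such products force $\delta$ to vanish on all three coefficients.

Finally, for incident $b$ and $p$, the covariance of $[b,1,r_1]$ and $[p,2,r_2]$ is the product of two collector coefficients and the coefficient of $(b,r)\to(p,r)$. So $\delta$ vanishes on the link coefficients too, and $\delta=0$.

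*Soundness: every identifying strategy has at least $\nu\kappa s/(4\sqrt{\mathrm{val}})$ nodes.*

Let $O$ be identifying, with $|O|=\beta\nu\kappa s$. If $\beta>L$, the claim follows from $\mathrm{val}\ge1/L$. So assume $\beta\le L$.

Define the *weight* of $e=(x,y)$ as the number of observed nodes in the bundles of its blocks and of all ports at $x$ and $y$. By regularity, the average weight is at most $|O|/\nu$. Hence at least half of the edges have weight at most $2\beta\kappa s$. Fix such an edge $e$.

The blocks of $e$ carry $\kappa^2s^2/4$ dense coefficients. Since $O$ is identifying, their Jacobian columns are independent. So at least $\kappa^2s^2/4$ observed pairs have covariances that depend on these coefficients.

The tail of a dense edge is a source. Thus both ends of a collider-free path through that edge are descendants of its tail, where a node counts as its own descendant. By Wright's rule, each of the pairs above therefore descends from the bundle of a single block of $e$. We bound three classes of such pairs.

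1. Pairs containing a collector number at most $3mq\cdot2ms=s^2$.
2. Other pairs containing a block node number at most $2\beta\kappa s\cdot(2L+1)s\le6L^2\kappa s^2$.
3. Pairs of port nodes of unmatched types number at most $4L^2\kappa^{7/4}s^2$, by (II).

These bounds sum to at most $11L^2\kappa^{7/4}s^2<\kappa^2s^2/8$. All remaining pairs consist of port nodes of matched types. Let $o_{x,i}$ be the number of observed nodes in bundles of ports of type $(x,i)$. We conclude that

$$\sum_{i\in[L]}o_{x,i}\,o_{y,\pi_e(i)}\ge\kappa^2s^2/8.$$

Put $o_x=\sum_io_{x,i}$. Independently for each vertex $x\in P\cup Q$, choose label $i$ with probability $o_{x,i}/o_x$, or choose any label if $o_x=0$. For the fixed edge, $o_x+o_y\le2\beta\kappa s$, so $o_xo_y\le\beta^2\kappa^2s^2$. That edge is therefore satisfied with probability at least $1/(8\beta^2)$. This holds for at least half of the edges, so $\mathrm{val}\ge1/(16\beta^2)$, as required.

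*The gap.* The two bounds differ by a factor of at least $2^{c_0t/2}/12$, and $n=n_0^{O(t)}$. A large constant $t$ gives NP-hardness for any prescribed constant factor. For $t=\lceil(\log n_0)^a\rceil$, the reduction takes quasi-polynomial time and the gap is $2^{\Omega((\log n)^{a/(a+1)})}$. Choosing $a$ with $a/(a+1)>1-\epsilon$ completes the proof. ∎

## Abbreviations

DAG: directed acyclic graph; PCP: probabilistically checkable proof; SEM: structural equation model; SIOOR: structural identifiability-based optimal observation remedy.
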